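# One-Step Lookahead Nearly Solves the Multi-Source Data Collection MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with few target labels can acquire labeled batches from $K$ related sources and must decide, round by round, which source to use. Anonymous (2027) cast this problem as a belief Markov decision process (MDP) whose cost is the posterior variance of the fitted target predictor. In a $d$-dimensional Gaussian model, they show that one-step lookahead attains the oracle's leading constant almost surely, assuming that it samples every source at a polynomial rate. We remove this assumption from both their upper and lower bounds. We then compare lookahead with the exact solution of the $T$-round MDP. When $d-K\ge2$, the optimal expected cost has order $1/T$, and lookahead exceeds it by at most $\widetilde O(T^{-\min\{3,(d-K+1)/2\}})$. When $d-K=1$, the optimal cost has order $(\log T)/T$, and the excess is $O((\log\log T)/T)$. Lookahead is therefore asymptotically Bayes-optimal in every dimension. For $d-K\ge4$ and all large $T$, it beats the optimal $T$-round policy if given one more round.

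## 1 Introduction

A hospital that can label few of its own records may obtain further records from partner sites. How useful a site is depends on its response function, which becomes known only as its data arrive. The best collection plan solves a dynamic program over posterior beliefs, and this program is rarely tractable. One-step lookahead avoids it by taking the batch with the largest immediate expected benefit.

Anonymous (2027, Theorem 3) justify this shortcut for Gaussian linear sources combined by least squares. Their guarantee leaves two questions open. First, it assumes that each source is sampled polynomially often, which they verify only after adding forced exploration. Second, it is a first-order limit at fixed source parameters. As they note, it does not control the expected cost that the MDP minimizes. This gap matters because the prior gives weight to nearly collinear sources, where the oracle constant is unbounded and may fail to be integrable.

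We answer both questions for the unmodified policy in the same model. **Our contributions** are as follows.

1. **Oracle allocation without a sampling condition.** Lookahead never abandons a relevant source, and it attains the oracle constant. The matching lower bound holds for all allocations, including those chosen in hindsight (Theorem 1).
2. **Regret against exact planning.** We bound the difference in expected cost between lookahead and the best horizon-aware policy (Theorem 2). For $d-K\ge5$, the difference is $\widetilde O(T^{-3})$, while the cost itself has order $T^{-1}$.
3. **The value of the MDP and of planning.** We determine the optimal cost to first order in every dimension (Theorem 3). For $d-K\ge4$, planning is eventually worth less than one batch (Corollary 4).

## 2 Related Work

**Guarantees for one-step policies.** Lookahead is a knowledge-gradient rule (Frazier et al., 2008). Bect et al. (2019) prove consistency of such rules by supermartingale arguments, and Kujala (2016) proves almost-sure asymptotic optimality of greedy information gain. Closest to our work are Anonymous (2027) and the revised version of Mittal et al. (2025, Theorem 2). Both show that one-step variance minimization attains an oracle's first-order constant, instance by instance. Theorem 1 is of this type. Theorem 2 instead compares with the optimal adaptive policy, averages over the whole prior, and goes beyond first order. Mussmann (2026) gives a finite-budget approximation ratio for greedy Bayesian linear regression. There the cost does not depend on the observed labels, whereas here it does.

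**Sequential allocation.** For a product of two normal means, Rekab (1990; 1991) gives an asymptotic lower bound on the Bayes risk and a sequential design attaining it. Hardwick & Stout (1996) compare myopic allocation with dynamic programming for two Bernoulli populations. Second-order efficiency has been established for purpose-built designs (Keener, 1984; Woodroofe & Hardwick, 1990; Song & Rekab, 2017). We know of no earlier $\widetilde O(T^{-3})$ regret bound for plain lookahead with a nonlinear estimand.

**Proof techniques.** We compare two policies by running one after the other, a device taken from Golovin & Krause (2011). Their analysis uses adaptive submodularity, which we do not assume. We use a stochastic version of the exchange argument for marginal allocation (Fox, 1966), together with Hermite expansions (Janson, 1997).

## 3 The Gaussian Belief MDP

We use the model of Anonymous (2027).

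**Sources and prior.** A request to source $k$ returns $b\ge1$ independent pairs
$$X\sim N(0,\Sigma^k),\qquad Y\mid X\sim N(X^\top\theta^k,(\sigma^k)^2),$$
where $\Sigma^k\succ0$ and $\sigma^k>0$ are known. Let $\theta=[\theta^1\cdots\theta^K]\in\mathbb R^{d\times K}$. The initial belief $\mu_0$, which incorporates any initial data, makes the columns independent nondegenerate Gaussians. After $t$ rounds, the posterior is $\mu_t$, source $k$ has supplied $r_t^k$ observations, and $n_t=\sum_kr_t^k$.

**Predictor and cost.** Fix a target sample $(\mathbf X,\mathbf y)$ with $\mathbf X$ of rank $d$, and a target covariance $\Sigma^{\rm tgt}\succ0$. Define
$$\psi_\theta=\theta\widehat\phi(\theta),\qquad \widehat\phi(\theta)\in\arg\min_\phi|\mathbf y-\mathbf X\theta\phi|^2,\qquad C(\mu)=\operatorname{tr}\big(\Sigma^{\rm tgt}\operatorname{Cov}_\mu[\psi_\theta]\big).$$
Throughout, $2\le K<d$ and $\mathbf X^\top\mathbf y\ne0$. In the excluded cases, either there is only one source or the cost is identically zero.

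### 3.1 Lookahead and exact planning

The gain $\Delta^k$ is the expected decrease in $C$ from one batch at source $k$. By the law of total covariance,
$$\Delta^k=\operatorname{tr}\big(\Sigma^{\rm tgt}\operatorname{Cov}\big[\mathbb E(\psi_\theta\mid\text{batch})\big]\big)\ge0,\tag{1}$$
with all moments taken under the current belief.

**Definition 1** (One-step lookahead)**.** *In each round, lookahead selects a source with the largest gain, using any fixed rule for ties.*

The *Bayes law* draws $\theta\sim\mu_0$ and then generates the data. Under this law, a non-anticipating, possibly randomized policy $\pi$ has risk $R_T(\pi)=\mathbb E^\pi C(\mu_T)$. We write $R_T^{\rm LA}$ for the risk of lookahead and $R_T^\star=\inf_\pi R_T(\pi)$ for the value of the MDP.

## 4 Optimality of One-Step Lookahead

For $\theta$ of rank $K$, let $J^k=\partial\psi_\theta/\partial\theta^k$ and
$$c^k(\theta)=(\sigma^k)^2\operatorname{tr}\big[\Sigma^{\rm tgt}J^k(\Sigma^k)^{-1}(J^k)^\top\big],\qquad c^\star(\theta)=\Big(\sum_k\sqrt{c^k(\theta)}\Big)^2.$$

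**Fixed source parameters.** Our first result keeps the regularity assumption of Anonymous (2027) and drops their sampling assumption.

**Assumption 1** (Relevant sources)**.** The true matrix $\theta^\star$ has rank $K$, and $J^k(\theta^\star)\ne0$ for every $k$.

**Theorem 1** (Oracle allocation without forced exploration)**.** *Under Assumption 1, the following hold $P_{\theta^\star}$-almost surely. Every allocation sequence, even one chosen with knowledge of all future data, satisfies $\liminf_t n_tC(\mu_t)\ge c^\star(\theta^\star)$. Lookahead satisfies*
$$\frac{r_t^k}{n_t}\to\sqrt{\frac{c^k(\theta^\star)}{c^\star(\theta^\star)}},\qquad n_tC(\mu_t)\to c^\star(\theta^\star).$$

The reason lies in the normal equations of the target fit. They bound every source's gain from below in terms of the posterior mean residual, however little is known about the other sources (Lemma 7).

**Comparison with exact planning.** The remaining results need no assumptions beyond Section 3. Let $q=d-K+1\ge2$.

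**Theorem 2** (Regret against the optimal policy)**.** *There are constants $L$ and $p$, depending only on the model, such that for all $T\ge3$,*
$$0\le R_T^{\rm LA}-R_T^\star\le\begin{cases}L(\log T)^p\,T^{-\min\{3,\,q/2\}},&q\ge3,\\[2pt] L(\log\log T)/T,&q=2.\end{cases}$$

To see where the exponent $3$ comes from, suppose another policy places $D$ batches differently. Each batch gains about $T^{-2}$. Diminishing returns cost that policy about $D^2/T^3$, while random fluctuations of the gains recover at most about $D^{3/2}/T^3$. The exponent $q/2$ reflects the prior mass of nearly collinear sources.

**Theorem 3** (Value of the MDP)**.** *As $T\to\infty$,*
$$R_T^{\rm LA}\sim R_T^\star\sim\frac{\mathbb E_{\mu_0}\min\{c^\star(\theta),T\}}{bT}.$$
*If $q\ge3$, the numerator converges to $\mathbb E_{\mu_0}c^\star\in(0,\infty)$. If $q=2$, it is $\Theta(\log T)$.*

Thus, when $K=d-1$, no policy achieves in expectation the $1/T$ rate that lookahead achieves almost surely.

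**Corollary 4** (One extra round replaces planning)**.** *If $d-K\ge4$, then $R_{T+1}^{\rm LA}<R_T^\star$ for all sufficiently large $T$.*

## 5 Conclusion

In the Gaussian multi-source model, lookahead explores sufficiently on its own and asymptotically solves the belief MDP. Once $d-K\ge4$, exact planning saves less than one batch at long horizons. We do not claim that the regret exponents or logarithmic factors are sharp. The guarantees concern predictor variance with exact gains and known noise levels. Simulated gains and other predictor classes remain open.

## A Reduction and Notation

All norms $|\cdot|$ are Euclidean or Frobenius.

**The fit as a projection.** Put $A=(\mathbf X^\top\mathbf X)^{1/2}$ and $z=A^{-1}\mathbf X^\top\mathbf y\neq0$. Then $A\psi_\theta$ is the orthogonal projection of $z$ onto the column space of $A\theta$. Replace $\theta$ by $A\theta$, each covariate $X$ by $A^{-1}X$, and $\Sigma^{\rm tgt}$ by $Q=A^{-1}\Sigma^{\rm tgt}A^{-1}$. Costs, gains and the coefficients $c^k$ are unchanged. The predictor and its residual become
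$$f(\theta)=P_\theta z,\qquad e(\theta)=z-f(\theta),$$
where $P_\theta$ projects onto the column space of $\theta$. Both are bounded by $|z|$.

For $\theta$ of rank $K$, let $\lambda_1\le\lambda_2$ be its two smallest singular values. Its *dual vectors* $a_k$ are the columns of $\theta(\theta^\top\theta)^{-1}$, so $1/|a_k|$ is the distance from $\theta^k$ to the span of the other columns. Put $\phi_k=\langle a_k,z\rangle$. Lemma 5 verifies that the Jacobian is
$$J^ku=\phi_k(I-P_\theta)u+\langle e,u\rangle a_k.$$
Its norm $j_k=|J^k|$ satisfies $j_k^2=(d-K)\phi_k^2+|a_k|^2|e|^2$. Hence
$$\max\{|\phi_k|,\,|a_k||e|\}\le j_k\lesssim|a_k|,\qquad 1/|\theta|\le|a_k|\le1/\lambda_1.\tag{2}$$
We measure the difficulty of an instance by
$$W(\theta)=\frac1{\lambda_1^2\lambda_2},\qquad N(\theta)=\frac{W(\theta)}{|e(\theta)|^2},$$
with $N=\infty$ if the rank is deficient or $e=0$. Under $\mu_0$, $N$ is finite almost surely.

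**Streams and states.** Generate in advance an infinite stream of batches for each source. A policy reads initial segments of these streams. The *count* $s_k$ is one plus the number of batches read from source $k$. Given the streams, the vector $s$ determines the state: the posterior means $m=[m^1\cdots m^K]$, the covariances $V^k$, the cost $C(s)$ and the gains $\Delta^k(s)$. Set
$$\gamma_k=s_k\sqrt{\Delta^k},\qquad F^k=b\Sigma^k/(\sigma^k)^2.$$
Lookahead maximizes $\gamma_k/s_k$.

**Constants.** Let $\Lambda\ge2$. A state is *$\Lambda$-regular* if $|m|\le\Lambda$ and $\Lambda^{-1}I\preceq s_kV^k\preceq\Lambda I$ for all $k$. A matrix $\theta$ is *plausible* at that state if $|\theta^k-m^k|\le\Lambda/\sqrt{s_k}$ for all $k$.

The symbol $\lesssim$ hides a constant depending only on the model. We write $x\lesssim_\Lambda y$ if $x\le\Lambda^py$ for such a constant $p$, and use $\asymp_\Lambda$ and $O_\Lambda$ accordingly. A plausible matrix has norm $O(\Lambda)$. If it has rank $K$, then
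$$1\lesssim_\Lambda|a_k|^2\le\lambda_1^{-2}\lesssim_\Lambda W\lesssim N.\tag{3}$$

## B Proofs of the Main Results

### B.1 Proof of Theorem 1: oracle allocation

We derive bounds on the gains that hold for arbitrarily unequal counts. In this subsection, $\vartheta$ denotes a draw from the current posterior.

#### B.1.1 Perturbing the fit

**Lemma 5** (Relative perturbation bounds)**.** *Let $m$ be any matrix of rank $K$, evaluate $P,e,\phi,a_k,J^k,j_k$ at $m$, and let $\theta=m+H$. Set*
$$x=\sum_k|a_k||H^k|,\qquad y=\sum_kj_k|H^k|,\qquad M=\sum_kH^ka_k^\top,$$
*and $\dot P=(I-P)MP+PM^\top(I-P)$. Then $\theta=(I+M)m$ and $|M|\le x$. For every $H$,*
$$|P_\theta-P|\lesssim x,\qquad|P_\theta-P-\dot P|\lesssim x^2,$$
$$|f(\theta)-f(m)|\lesssim y,\qquad\Big|f(\theta)-f(m)-\sum_kJ^kH^k\Big|\lesssim xy.$$
*If $x\le1/2$, then $\theta$ has rank $K$, and*
$$|a_k(\theta)-a_k|\lesssim x|a_k|,\qquad|J^k(\theta)-J^k|\lesssim xj_k+y|a_k|.$$

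*Proof.* Duality gives $Mm=H$. The projection onto $(I+M)\operatorname{range}(P)$ is a smooth function of $(P,M)$ on the compact set where $P$ is an orthogonal projection of rank $K$ and $|M|\le1/2$. Its derivative at $M=0$ is $\dot P$. Taylor's theorem gives the first two bounds when $x\le1/2$, and boundedness of projections gives them otherwise.

Since $z=\theta\phi+e-H\phi$ and $Pe=0$,
$$f(\theta)-f(m)=(P_\theta-P)e+(I-P_\theta)H\phi.$$
The linear part is $\dot Pe+(I-P)H\phi=\sum_kJ^kH^k$. The remainder is $(P_\theta-P-\dot P)e-(P_\theta-P)H\phi$. By (2), $x|e|\le y$ and $|H\phi|\le y$, which proves the next two bounds.

For $x\le1/2$, we have $a_k(\theta)=P_\theta(I+M)^{-\top}a_k$, which gives the bound on dual vectors. Moreover,
$$\phi_k(\theta)-\phi_k=\langle a_k(\theta),(P_\theta-P)e-H\phi\rangle=O(|a_k|y).$$
Substituting these estimates into the formula for $J^k$ gives the last bound. ∎

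#### B.1.2 Gains and Hermite coefficients

Let $\xi=(V^k)^{-1/2}(\vartheta^k-m^k)$, and define
$$G^k=\mathbb E[f(\vartheta)\xi^\top](V^k)^{-1/2},\qquad B^k=\mathbb E[f(\vartheta)\otimes(\xi\xi^\top-I)].$$
Let $U\le|z|$ be the posterior $L^2$ distance from $f$ to the affine functions of $\vartheta$. For a matrix $G$, put
$$\|G\|_k=|Q^{1/2}G(s_kV^k)(F^k)^{1/2}|.$$
At a $\Lambda$-regular state, $\|G\|_k\asymp_\Lambda|G|$. Since $f$ is bounded, we also have $|G^k|\lesssim_\Lambda\sqrt{s_k}$.

**Lemma 6** (Size of a gain)**.** *At a $\Lambda$-regular state,*
$$|G^k|+|B^k|\lesssim_\Lambda\gamma_k,\qquad\big|\gamma_k-\|G^k\|_k\big|\lesssim_\Lambda|G^k|/s_k+U.$$

*Proof.* Drop the index $k$ and condition on the batch covariates $X_1,\dots,X_b$. Set
$$v_l=V^{1/2}X_l/\sigma,\qquad Z=\sum_lv_lv_l^\top,\qquad\Gamma=Z(I+Z)^{-1}.$$
After the batch, $\xi$ has law $N(\Gamma^{1/2}\zeta,I-\Gamma)$, where $\zeta$ is standard normal under the predictive law.

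Expand $\mathbb E[f\mid\xi]=\sum_\alpha f_\alpha\mathrm{He}_\alpha(\xi)$ in orthonormal Hermite polynomials, using an eigenbasis of $\Gamma$ with eigenvalues $\rho$. Mehler's formula states that $\mathbb E[\mathrm{He}_\alpha(\xi)\mid\zeta]=\rho^{\alpha/2}\mathrm{He}_\alpha(\zeta)$. By (1) and independence of the sources,
$$\Delta=\mathbb E_{X_1,\dots,X_b}\sum_{\alpha\ne0}\rho^\alpha|Q^{1/2}f_\alpha|^2.$$
The terms of degree one and two sum, respectively, to
$$\Delta_{(1)}=\operatorname{tr}\big(QGV^{1/2}\mathbb E[\Gamma]V^{1/2}G^\top\big),\qquad\Delta_{(2)}=\tfrac12\sum_l\mathbb E\operatorname{tr}(B_l\Gamma B_l\Gamma),$$
where $B_l=\mathbb E[(Q^{1/2}f)_l(\xi\xi^\top-I)]$.

Both expressions are monotone in $\Gamma\succeq0$, and $\Gamma\succeq v_1v_1^\top/(1+|v_1|^2)$. Restrict to the event that $\widetilde X=\Sigma^{-1/2}X_1$ has norm at most one, on which $|v_1|^2\lesssim\Lambda$. For symmetric $S$, equivalence of norms gives
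$$\mathbb E[(\widetilde X^\top S\widetilde X)^2;\,|\widetilde X|\le1]\gtrsim|S|^2,$$
and the analogous bound holds for linear forms. Therefore $s^2\Delta_{(1)}\gtrsim_\Lambda|G|^2$ and $s^2\Delta_{(2)}\gtrsim_\Lambda|B|^2$. This proves the first claim.

Next, $\mathbb EZ=V^{1/2}FV^{1/2}$, $0\preceq Z-\Gamma\preceq Z^2$, and $\mathbb E|Z|^2\lesssim_\Lambda s^{-2}$. Thus $s^2\Delta_{(1)}=\|G\|_k^2(1+O_\Lambda(1/s))$. By Bessel's inequality, the terms of degree at least two sum to $O(U^2\mathbb E|Z|^2)$. Taking square roots proves the second claim. ∎

#### B.1.3 Consequences of the least-squares structure

**Lemma 7** (Residual bounds and an invariance identity)**.** *At a $\Lambda$-regular state, let $\bar e=\mathbb Ee(\vartheta)$.*

*(a) For every $k$, $\;C\lesssim|\bar e|\lesssim_\Lambda\gamma_k$.*

*(b) For every plausible $\theta$ of rank $K$, $\;|e(\theta)|^2\lesssim_\Lambda|\bar e|$.*

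*(c) For all $u,v\in\mathbb R^d$,*
$$\sum_k\langle v,m^k\rangle G^ku=\mathbb E\big[\langle v,f(\vartheta)\rangle(I-P_\vartheta)u+\langle u,e(\vartheta)\rangle P_\vartheta v\big]+O_\Lambda(U|u||v|).$$

*Proof.* (a) Since $|e|^2=\langle z,e\rangle$, we have $C\lesssim\mathbb E|e|^2\le|z||\bar e|$. Now multiply the normal equation $\langle\vartheta^k,e(\vartheta)\rangle=0$ by $\xi$ and take expectations. Substituting $\vartheta^k=m^k+(V^k)^{1/2}\xi$ and $e=z-f$ gives
$$\bar e=(G^k)^\top m^k+(V^k)^{-1/2}\,\mathbb E\big[(\xi\xi^\top-I)(V^k)^{1/2}f\big].$$
Hence $|\bar e|\lesssim_\Lambda|G^k|+|B^k|$, and Lemma 6 applies.

(b) Replace the columns of $\theta$ by those of $\vartheta$, one at a time. The intermediate matrices have rank $K$ almost surely. Since $\mathbb E|e|^2\le|z||\bar e|$, it suffices to show that each replacement reduces the expected squared residual by at most a factor $\Lambda^p$.

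Fix all columns except the $k$th. Let $\Pi$ project onto their orthogonal complement. If $\Pi z=0$, the residual vanishes whatever the $k$th column is. Otherwise, let $\Pi'$ project onto the orthogonal complement of those columns and $z$. It has rank $d-K\ge1$. With $k$th column $u$, the squared residual is $|\Pi z|^2|\Pi'u|^2/|\Pi u|^2$.

Put $\delta=s_k^{-1/2}$. We have $\mathbb E|\Pi'\vartheta^k|\ge|\Pi'm^k|$ and $\mathbb E|\Pi'\vartheta^k|\gtrsim_\Lambda\delta$. Cauchy–Schwarz and plausibility give
$$\mathbb E\frac{|\Pi'\vartheta^k|^2}{|\Pi\vartheta^k|^2}\ge\frac{(\mathbb E|\Pi'\vartheta^k|)^2}{\mathbb E|\Pi\vartheta^k|^2}\gtrsim_\Lambda\Big(\frac{|\Pi'\theta^k|+\delta}{|\Pi\theta^k|+\delta}\Big)^2\ge\frac{|\Pi'\theta^k|^2}{|\Pi\theta^k|^2}.$$
The last step uses $|\Pi'\theta^k|\le|\Pi\theta^k|$.

(c) Let $M=uv^\top$, and differentiate $\mathbb Ef((I+tM)\vartheta)$ at $t=0$ in two ways. Differentiating the projection, whose derivative is uniformly bounded, gives the expectation in the statement. Differentiating the Gaussian density gives $\mathbb E[f\cdot\text{score}]$. The contribution of source $k$ to the score is
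$$\xi^\top(V^k)^{-1/2}Mm^k+\big\{\xi^\top(V^k)^{-1/2}M(V^k)^{1/2}\xi-\operatorname{tr}M\big\}.$$
The first term yields $\langle v,m^k\rangle G^ku$. The term in braces is orthogonal to affine functions and has $L^2$ norm $O_\Lambda(|M|)$, so it yields $O_\Lambda(U|M|)$. ∎

#### B.1.4 Expansions for unequal counts

**Proposition 8** (Cost and gain expansions)**.** *Consider a $\Lambda$-regular state whose mean $m$ has rank $K$. Evaluate $a_k,J^k,j_k$ at $m$, and set*
$$\varepsilon^2=\sum_k\frac{|a_k|^2}{s_k},\qquad\nu^2=\sum_k\frac{j_k^2}{s_k},\qquad C_{\rm lin}=\sum_k\operatorname{tr}\big(QJ^kV^k(J^k)^\top\big)\asymp_\Lambda\nu^2.$$
*If $\varepsilon\le1$, then*
$$\big|\sqrt C-\sqrt{C_{\rm lin}}\big|\lesssim_\Lambda\varepsilon\nu,\qquad\big|\gamma_k-\|J^k\|_k\big|\lesssim_\Lambda j_k\varepsilon^2+|a_k|\varepsilon\nu.$$

*Proof.* Apply Lemma 5 with $H=\vartheta-m$. The $L^4$ norms of $x$ and $y$ are $O_\Lambda(\varepsilon)$ and $O_\Lambda(\nu)$. The Taylor remainder of $f$ therefore has $L^2$ norm $O_\Lambda(\varepsilon\nu)$. This proves the first claim and shows that $U\lesssim_\Lambda\varepsilon\nu$.

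Write $\delta P=P_\vartheta-P_m$ and $\delta f=f(\vartheta)-f(m)$. Their linear parts have mean zero, so
$$|\mathbb E\,\delta P|\lesssim_\Lambda\varepsilon^2,\qquad|\mathbb E\,\delta f|+\mathbb E|\delta f||\delta P|\lesssim_\Lambda\varepsilon\nu.$$
Take $v=a_k$ in Lemma 7(c). The left side is $G^ku$, and the integrand on the right equals $J^ku$ at $\vartheta=m$. Expanding that integrand in $\delta P$ and $\delta f$ gives
$$|G^k-J^k|\lesssim_\Lambda(|\phi_k|+|a_k||e|)\varepsilon^2+|a_k|\varepsilon\nu.$$
The second claim now follows from (2) and Lemma 6, because (3) gives $1\lesssim_\Lambda|a_k|$ and $1/s_k\lesssim_\Lambda\varepsilon^2$. ∎

#### B.1.5 No source is abandoned

*Proof of Theorem 1.* Apply the strong law to each stream, as in Anonymous (2027, Proposition 4). Almost surely, $m^k\to\theta^{k,\star}$ and $s_kV^k\to(F^k)^{-1}$ as $s_k\to\infty$. Fix such streams. All states are then $\Lambda$-regular for one finite $\Lambda$. By Proposition 8, as $\min_ks_k\to\infty$ at any relative rates,
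$$C(s)=(1+o(1))\sum_k\frac{c^k}{bs_k},\qquad\gamma_k^2\to\frac{c^k}b>0.\tag{4}$$

Now consider a sequence of count vectors whose coordinates in a nonempty set $S$ are constant, while the others diverge. We claim that $C$ has a positive limit. The posteriors converge weakly to a product law that is nondegenerate Gaussian on $S$ and concentrated at the true columns outside $S$. This law gives rank $K$ almost surely, and $f$ is bounded and continuous at such matrices. Hence $C$ converges to the cost of the limit law.

If that cost were zero, $e$ would be almost surely constant. Being orthogonal to a nondegenerate Gaussian column, it would be zero. Since $K<d$, this forces $z\in\operatorname{span}\{\theta^{k,\star}:k\notin S\}$, because otherwise $z$ and the $K$ columns would be linearly independent almost surely. But then $e(\theta^\star)=0$ and $\phi_k(\theta^\star)=0$ for $k\in S$, so $J^k=0$. This contradicts Assumption 1 and proves the claim.

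For the lower bound, take any sequence of count vectors along which $n_tC$ has a finite limit. Pass to a subsequence on which each coordinate is constant or diverges. By the claim, all coordinates diverge. Then (4) and Cauchy–Schwarz show that the limit is at least $c^\star$.

Suppose lookahead samples source $k$ only finitely often. The claim and Lemma 7(a) keep $\Delta^k$ bounded away from zero. For a source $i$ sampled infinitely often, Lemma 6 gives $\Delta^i\lesssim_\Lambda1/s_i\to0$. This contradicts the selection rule, so all counts diverge.

At the last selection of $k$ before round $t$, (4) gives $s_k\le(1+o(1))\sqrt{c^k/c^i}\,s_i$ for every $i$. Since then, $s_k$ has grown by one and $s_i$ has not decreased, so the inequality also holds at round $t$. Exchanging $i$ and $k$ gives the limiting proportions, and (4) gives the limiting cost. ∎

### B.2 Proof of Theorem 2: regret against exact planning

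We first bound how long lookahead takes to learn an instance. We then compare it with an arbitrary policy on instances learned early, and finally average over the prior.

#### B.2.1 Coverage in finite time

**Proposition 9** (The state at a selection)**.** *Suppose lookahead selects source $i$ at a $\Lambda$-regular state. Let $\theta$ be plausible, with $N(\theta)<\infty$.*

*(a) We have $s_iC\lesssim_\Lambda W(\theta)$.*

*(b) There is a constant $p_0$ with the following property. If $s_i\ge\Lambda^{p_0}N(\theta)$, then $\gamma_k\asymp_\Lambda j_k(\theta)$ for all $k$, and every plausible $\theta'$ has $N(\theta')\le2N(\theta)$.*

*Proof.* Evaluate $W,N,\lambda_1,\lambda_2$ at $\theta$, and put $\varepsilon_\theta^2=\sum_k|a_k(\theta)|^2/s_k$.

**A coverage inequality.** Fix $k\ne i$. Let $v$ be the dual vector of $\theta^i$ after column $k$ is deleted from $\theta$, so that $|v|\gtrsim_\Lambda1$. In Lemma 7(c), replacing each $m^l$ by $\theta^l$ costs $O_\Lambda(|u||v|)$, because $|G^l|\lesssim_\Lambda\sqrt{s_l}$. Hence $|G^i|\lesssim_\Lambda|v|(1+|G^k|)$. Lemmas 6 and 7(a) give
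$$|\bar e|\gamma_i\lesssim_\Lambda|v||\bar e|(1+\gamma_k)\lesssim_\Lambda|v|\gamma_k.$$
Lemma 7 shows that $\gamma_k>0$, and the selection rule gives $\gamma_k/s_k\le\gamma_i/s_i$. Therefore $s_i|\bar e|\lesssim_\Lambda s_k|v|$.

The product $|a_k(\theta)|^2|v|^2$ is the Gram determinant of the columns other than $i$ and $k$, divided by $\det\theta^\top\theta$. By Jacobi's identity, it is a $2\times2$ principal minor of $(\theta^\top\theta)^{-1}$, and so is at most $(\lambda_1\lambda_2)^{-2}$. Thus $|a_k(\theta)|^2|v|\le W$. Summing over $k$, and using (3) for $k=i$, yields
$$s_i|\bar e|\,\varepsilon_\theta^2\lesssim_\Lambda W.\tag{5}$$

**The local case.** Suppose $\varepsilon_\theta\le\Lambda^{-p}$ for a sufficiently large constant $p$. By Lemma 5 with base point $\theta$, the mean $m$ has rank $K$, and each $|a_k(m)|$ is within a factor two of $|a_k(\theta)|$. In the notation of Proposition 8, $\varepsilon\le2\varepsilon_\theta$. That proposition gives
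$$j_k\lesssim_\Lambda\gamma_k+|a_k|\varepsilon\nu,\qquad\gamma_i\lesssim_\Lambda1/\lambda_1,$$
where the second bound uses $\nu\lesssim\varepsilon$. Multiply the first bound by $j_k/s_k$ and sum. The selection rule and Cauchy–Schwarz give
$$\nu^2\lesssim_\Lambda\frac{\gamma_i}{s_i}\sum_kj_k+\varepsilon^2\nu^2.$$
Absorbing the last term, we obtain
$$C\lesssim_\Lambda\nu^2\lesssim_\Lambda\frac1{s_i\lambda_1^2}\lesssim_\Lambda\frac W{s_i}.\tag{6}$$
This proves (a) in the local case. If $\varepsilon_\theta>\Lambda^{-p}$, then (a) follows from (5) and $C\lesssim|\bar e|$.

**Proof of (b).** Put $\delta=\sqrt{N/s_i}\le\Lambda^{-p_0/2}$. By (5) and Lemma 7(b), $\varepsilon_\theta\lesssim_\Lambda\delta$. For large $p_0$ we are in the local case, and (6) gives $\nu\lesssim_\Lambda\delta|e(\theta)|$.

Apply Lemma 5 from $m$ to any plausible $\theta'$. Here $x\lesssim_\Lambda\delta$ and $y\lesssim_\Lambda\delta|e(\theta)|$. The singular values change by factors in $[1-x,1+x]$, and the residual changes by $O(y)$. Using this for both $\theta$ and $\theta'$ gives $N(\theta')\le2N(\theta)$ when $p_0$ is large.

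By (2), the same lemma gives
$$|J^k(\theta)-J^k(m)|\lesssim_\Lambda\delta\big(j_k(m)+j_k(\theta)\big).$$
Thus $j_k(m)$ and $j_k(\theta)$ are within a factor two. The error in the gain expansion of Proposition 8 is $O_\Lambda(\delta^2j_k(\theta))$, so $\gamma_k\asymp_\Lambda j_k(\theta)$. ∎

#### B.2.2 Tail estimates

From now on we work under the Bayes law, with $\theta$ the true matrix, $T$ large, and $\Lambda=(\log T)^6$. Write $m^k(u)$ and $V^k(u)$ for the moments of source $k$ at count $u$.

**Lemma 10** (Regularity of the streams)**.** *The variable*
$$\Lambda_*=\sup_{k,u}\max\{|uV^k(u)|,\,|(uV^k(u))^{-1}|\}$$
*is independent of $\theta$ and has all moments. There is also an event $\mathcal E$, with $P(\mathcal E^c)\le T^{-5}$, on which every state with counts at most $T+1$ is $\Lambda$-regular and makes $\theta$ plausible. On $\mathcal E$, for $1\le u\le u'\le T+1$,*
$$|m^k(u')-m^k(u)|+|u'V^k(u')-uV^k(u)|\le\frac{\Lambda\sqrt{u'-u}}u,\qquad|uV^k(u)-(F^k)^{-1}|\le\frac\Lambda{\sqrt u}.$$

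*Proof.* Drop $k$, and write $V(u)^{-1}=uF+Z_u$. The matrix $Z_u$ is a constant plus a sum of $u-1$ independent centered subexponential matrices, which depend only on the covariates. Also $V(u)\preceq V(1)$.

For large $t$, the event $|uV(u)|>t$ requires $u\gtrsim t$ and $|Z_u|\gtrsim u$. The event $|(uV(u))^{-1}|>t$ requires $|Z_u|\gtrsim tu$. Bernstein's inequality, summed over $u$, gives $\Lambda_*$ an exponential tail.

Put $\ell=\log T$. By Bernstein's inequality and a union bound, with probability at least $1-T^{-6}$,
$$|Z_u|\lesssim\ell\sqrt u,\qquad|Z_{u'}-Z_u|\lesssim\ell\sqrt{u'-u}$$
throughout the stated range. Then $|(uV(u))^{-1}|\lesssim\ell$. Treating $u\lesssim\ell^2$ separately, we also get $|uV(u)|\lesssim\ell^2$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ now gives both covariance bounds with $O(\ell^5)$ in place of $\Lambda$. It also gives $|V(u)-V(u')|\lesssim\ell^5(u'-u)/u^2$.

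Given the covariates,
$$\theta^k-m(u)\sim N(0,V(u)),\qquad m(u')-m(u)\sim N(0,V(u)-V(u')).$$
Gaussian tail bounds and another union bound give the remaining claims. ∎

Let $w(\theta)$ be the smallest absolute coordinate of a unit right singular vector for $\lambda_1$. Since $|a_k|^2=((\theta^\top\theta)^{-1})_{kk}$, we have $|a_k|\ge w/\lambda_1$.

**Lemma 11** (Mass of difficult instances)**.** *There is a centered isotropic Gaussian law $\widetilde\mu$ such that $(1+|\theta|)^p\,d\mu_0/d\widetilde\mu$ is bounded for each $p$. Under $\widetilde\mu$, the variables $W$, $|e|$ and $w$ are independent, and for $t>0$,*
$$\widetilde\mu(W>t)\lesssim t^{-q/2},\qquad\widetilde\mu(|e|<t)\lesssim t^{q-1},\qquad\widetilde\mu(w<t)\lesssim t.$$

*Proof.* Take the variance of $\widetilde\mu$ sufficiently large. By left and right orthogonal invariance, the column space, the singular values and the right singular vectors are independent. The ratio $|e|^2/|z|^2$ has the $\mathrm{Beta}((q-1)/2,K/2)$ law, and the singular vector is uniform on the sphere, up to sign. This gives the last two bounds.

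For some $\kappa_0>0$, the ordered singular values have density proportional to
$$\prod_l\lambda_l^{q-1}\exp(-\kappa_0\lambda_l^2)\prod_{l<l'}(\lambda_{l'}^2-\lambda_l^2)$$
(Muirhead, 1982, Chapter 3). The density of $(\lambda_1,\lambda_2)$ is therefore $O(\lambda_1^{q-1}\lambda_2^{q+1}\exp(-\kappa_0\lambda_2^2))$. Integrating over $\lambda_1<(t\lambda_2)^{-1/2}$ gives the first bound. ∎

#### B.2.3 Exchanging batches between two policies

Run lookahead and a policy $\pi$ on the same streams. Let their counts after $t$ rounds be $g(t)$ and $h(t)$, and let their next choices be $k_t$ and $l_t$. Write $g=g(T)$ and $h=h(T)$. With $\vee$ denoting the coordinatewise maximum, define
$$S_1=\sum_{t<T}\mathbf 1\{h_{l_t}(t)\ge g_{l_t}\}\,\Delta^{l_t}(g\vee h(t)),\qquad S_2=\sum_{t<T}\mathbf 1\{g_{k_t}(t)\ge h_{k_t}\}\,\Delta^{k_t}(h\vee g(t)).$$
In each sum, exactly $D=\sum_k(g_k-h_k)_+$ indicators equal one.

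**Lemma 12** (Replay identity)**.** *We have $R_T^{\rm LA}-R_T(\pi)=\mathbb E[S_1-S_2]$. If $\tau\le T$ is a stopping time for lookahead and the event $\mathcal B$ is determined at $\tau$, then*
$$\mathbb E[\mathbf 1_{\mathcal B}S_1]\le\mathbb E[\mathbf 1_{\mathcal B}C(g)]\le\mathbb E[\mathbf 1_{\mathcal B}C(g(\tau))].$$

*Proof.* Run lookahead for $T$ rounds. Then replay $\pi$ from its start, reusing stored batches and acquiring a batch only if it has not yet been read. This combined procedure is non-anticipating. After $t$ replayed rounds, its posterior is the state with counts $g\vee h(t)$. Summing its conditional gains gives
$$\mathbb E[\mathbf 1_{\mathcal B}S_1]=\mathbb E\big[\mathbf 1_{\mathcal B}\{C(g)-C(g\vee h)\}\big].$$
The inequalities follow because the cost is a nonnegative supermartingale, by (1). Reversing the two policies gives $\mathbb ES_2=\mathbb E[C(h)-C(g\vee h)]$. Take $\mathcal B$ to be the whole space and subtract. ∎

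**Proposition 13** (Comparison on instances learned early)**.** *There is a constant $p_2>p_0$ such that, on $\mathcal E\cap\{N(\theta)\le T/\Lambda^{p_2}\}$ and for every $\pi$,*
$$S_1-S_2\lesssim_\Lambda\frac WT\cdot\frac NT\cdot\min\Big\{1,\frac N{Tw|e|}\Big\}.$$
*Uniformly on the same event, $bT\,C(g)=(1+o(1))c^\star(\theta)$.*

*Proof.* Unless stated otherwise, evaluate all functions of the source matrix at $\theta$. Put $\omega_k=j_k/\max_lj_l$. By (2), $\omega_k\gtrsim w|e|$.

**Counts.** Let $T_0=\lfloor T/K\rfloor$. For $u\le T_0$, let $\tau(u)<T$ be the first round in which lookahead selects a source whose count is $u$. All counts are at most $u$ at that round. By Proposition 9(b), a selection of $i$ with $s_i\ge\Lambda^{p_0}N$ implies
$$s_k/\omega_k\gtrsim_\Lambda s_i/\omega_i\qquad\text{for all }k.\tag{7}$$
For a constant $p_1\ge1$, set $T_1=\lceil T/\Lambda^{p_1}\rceil$, $\tau_1=\tau(T_1)$ and $s^\circ=g(\tau_1)$. Require $p_2\ge p_0+p_1$.

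Apply (7) at $\tau(T_0)$ and at $\tau_1$. Also consider the last selection of $k$ before $\tau_1$, if there is one. Either its count is below $\Lambda^{p_0}N$, or (7) compares it with a source of weight one. We obtain
$$g_k\gtrsim_\Lambda T\omega_k,\qquad T_1\omega_k\lesssim_\Lambda s_k^\circ\lesssim_\Lambda\max\{N,T_1\omega_k\},$$
with exponents independent of $p_1$.

Call source $k$ *idle* if $g_k<8s_k^\circ$. Fix $p_1$ so large that the term $T_1\omega_k$ in the last bound cannot account for an idle source. Then
$$s_k^\circ\gtrsim_\Lambda T\omega_k\ \text{ for all }k,\qquad Tw|e|\lesssim_\Lambda g_k\lesssim_\Lambda N\ \text{ for idle }k.\tag{8}$$
All exponents hidden below are independent of $p_2$, which is chosen last.

**Stability of the gains.** Let $\mathcal S=\{s:s_k^\circ\le s_k\le T+1\text{ for all }k\}$. By (2) and (3),
$$1\lesssim_\Lambda|a_l|\le j_l/|e|\lesssim_\Lambda\omega_l\sqrt N,\qquad|a_k|/j_k\le1/|e|.$$
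The quantities in Lemma 5, with base point $\theta$, therefore satisfy
$$x+y|a_k|/j_k\lesssim_\Lambda\sqrt N\sum_l\omega_l|H^l|.\tag{9}$$
For $s\in\mathcal S$ and $H=m(s)-\theta$, plausibility and (8) bound the right side by $O_\Lambda(\sqrt{N/T})$. Thus $a_k$ and $J^k$ at $m(s)$ agree with their values at $\theta$ up to this relative error. For large $p_2$, (9) consequently also holds with base point $m(s)$.

Taking $|H^l|=s_l^{-1/2}$ in (9) gives $\varepsilon+\nu|a_k|/j_k\lesssim_\Lambda\sqrt{N/T}$. By Proposition 8,
$$\gamma_k(s)=\|J^k(m(s))\|_k\big(1+O_\Lambda(N/T)\big).$$
Now let $s,s'\in\mathcal S$ have $\ell_1$ distance $u$. By Lemma 10 and (8), both $m^l$ and $s_lV^l$ change by $O_\Lambda(\sqrt u/(T\omega_l))$. By (9) and $1/\omega_k\lesssim_\Lambda\sqrt N$, the relative change in $\|J^k(m(s))\|_k$ is $O_\Lambda(\sqrt{Nu}/T)$. Hence, for some $\kappa=\Lambda^pN\ge1$,
$$\big|\log\gamma_k^2(s)-\log\gamma_k^2(s')\big|\le\eta(u),\qquad\eta(u):=\frac{\kappa+\sqrt{\kappa u}}T.\tag{10}$$
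The function $\eta$ is increasing and subadditive. Choose $p_2$ so large that $\eta(KT)$ and all the relative errors above are $o(1)$. Since $|s_kV^k-(F^k)^{-1}|\lesssim_\Lambda\varepsilon$, we can also ensure that, uniformly on $\mathcal S$,
$$\gamma_k^2(s)=(1+o(1))\frac{c^k}b,\qquad C(s)=(1+o(1))\sum_k\frac{c^k}{bs_k}.\tag{11}$$

**Decay of the largest gain.** Write $\Delta_t=\max_k\Delta^k(g(t))$. Let $\tau_1\le t<T$ and $u=T-t$. Counts never decrease, so (10) gives
$$\log(\Delta_t/\Delta_T)\ge-\eta(u).\tag{12}$$
Taking $t=\tau(T_0)$ shows that $\Delta_T\lesssim_\Lambda W/T^2$.

Some source $i$ is selected at least $u/K$ times in rounds $t,\dots,T-1$. Let $t'$ be its last selection, so that $\log(g_i(t')/g_i(t))\ge(u/K-1)/T$. Compare $\Delta_t\ge\Delta^i(g(t))$ with $\Delta^i(g(t'))=\Delta_{t'}$ using (10), and then apply (12) at $t'$. This gives
$$\log(\Delta_t/\Delta_T)\ge\frac{2(u/K-1)}T-2\eta(u).\tag{13}$$

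**The exchange.** Every state in $S_1$ dominates $g$ and lies within $\ell_1$ distance $D$ of it. By (10),
$$S_1\le\Delta_TD\,(1+2\eta(D)).$$
For a source with $D_k=g_k-h_k>0$, let $S_2^k$ be its contribution to $S_2$. We claim that, for a constant $L$ depending only on $K$,
$$\frac{S_2^k}{\Delta_T}\ge D_k+\frac{D_k^2}{2KT}-LD_k\eta(D)-2g_k\mathbf 1\{k\text{ idle}\}.\tag{14}$$
If $k$ is idle, the right side is nonpositive. Otherwise there are two cases.

*Case $h_k\ge s_k^\circ$.* All $D_k$ terms come from rounds $t\ge\tau_1$. With $u=T-t$, the states $h\vee g(t)$ and $g(t)$ are within distance $D+u$. By (10), (13) and $\sqrt{\kappa u}\le u/(3K)+K\kappa$,
$$\log\frac{\Delta^k(h\vee g(t))}{\Delta_T}\ge\frac{2(u/K-1)}T-3\eta(u)-\eta(D)\ge\frac u{KT}-L\eta(D).$$
The values of $u$ are distinct positive integers, so their sum is at least $D_k^2/2$. The inequality $\exp(x)\ge1+x$ gives (14).

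*Case $h_k<s_k^\circ$.* The sum contains a term at a state in $\mathcal S$ for each count $s_k^\circ,\dots,g_k-1$ of source $k$. By (10), and (12) at the last selection of $k$, we have $\gamma_k^2\ge(1-o(1))\Delta_T(g_k-1)^2$ throughout $\mathcal S$. Since $g_k\ge8s_k^\circ$,
$$\frac{S_2^k}{\Delta_T}\ge(1-o(1))(g_k-1)^2\Big(\frac1{s_k^\circ}-\frac1{g_k}\Big)\ge2g_k.$$
This also gives (14).

Summing (14), and using $\sum_kD_k^2\ge D^2/K$, yields
$$\frac{S_1-S_2}{\Delta_T}\le\frac1T\Big[(L+2)\big(\kappa D+\sqrt\kappa D^{3/2}\big)-\frac{D^2}{2K^2}\Big]+2\sum_{k\text{ idle}}g_k.$$
The bracket is at most a constant times $\kappa^2$, uniformly in $D$. By (8), the last sum is $O_\Lambda(N\min\{1,N/(Tw|e|)\})$. The term $\kappa^2/T$ obeys the same bound, because $N\le T$ and $w|e|\le|z|$. Together with $\Delta_T\lesssim_\Lambda W/T^2$, this proves the first claim.

**The terminal cost.** Cauchy–Schwarz and (11) give $bT\,C(g)\ge(1-o(1))c^\star$. For the upper bound, $g_k\ge\gamma_k(g)/\sqrt{\Delta_T}$ and (11) give
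$$C(g)\le(1+o(1))\sqrt{\Delta_Tc^\star/b}.$$
For each $k$, either $g_k=s_k^\circ\le T_1$, or (12) applies at its last selection. In both cases,
$$g_k\le T_1+1+(1+o(1))\sqrt{c^k/(b\Delta_T)}.$$
Summing over $k$, and using $T_1=o(T)$, gives $T\sqrt{\Delta_T}\le(1+o(1))\sqrt{c^\star/b}$. The second claim follows. ∎

#### B.2.4 Averaging over the prior

*Proof of Theorem 2.* Costs are bounded, so it suffices to treat large $T$. Let $T_2=T/\Lambda^{p_3}$ for a large constant $p_3\ge p_2+1$. Put $\tau=\tau(T_0)$, and let $\mathcal B$ be the event that the posterior mean $m$ at round $\tau$ has $N(m)>T_2$. This event is determined at $\tau$.

On $\mathcal E$, both $m$ and $\theta$ are plausible at $\tau$. Applying Proposition 9(b) to each gives
$$N(\theta)\le2T_2\ \text{ on }\mathcal E\setminus\mathcal B,\qquad N(\theta)>T_2/2\ \text{ on }\mathcal E\cap\mathcal B.\tag{15}$$
Since $S_1\lesssim T$ and $S_2\ge0$, Lemma 12 shows that every $\pi$ satisfies
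$$R_T^{\rm LA}-R_T(\pi)\le\mathbb E[\mathbf 1_{\mathcal B}C(g(\tau))]+\mathbb E[\mathbf 1_{\mathcal E\setminus\mathcal B}(S_1-S_2)]+O(T^{-4}).\tag{16}$$

**The cost on $\mathcal B$.** Given the history at $\tau$, the standardized posterior error of $\theta$ is standard normal. Its squared norm is therefore at most $2dK$ with conditional probability at least $1/2$. Restricting the first expectation in (16) to this event loses at most a factor two.

On this event, the state is $\Lambda'$-regular and $\theta$ is plausible, for some $\Lambda'\lesssim1+\Lambda_*+|\theta|$. Proposition 9(a), applied with $\Lambda'$, gives $C(g(\tau))\lesssim(\Lambda')^p\min\{1,W/T\}$. Write $\widetilde{\mathbb E}$ for expectation under $\widetilde\mu$. By (15), the independence and moments of $\Lambda_*$, and Lemma 11,
$$\mathbb E[\mathbf 1_{\mathcal B}C(g(\tau))]\lesssim I_T+T^{-5},\qquad I_T:=\widetilde{\mathbb E}\big[\min\{1,W/T\}\mathbf 1\{N>T_2/2\}\big].\tag{17}$$

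**The case $q\ge3$.** By Proposition 13, both $I_T$ and the second term of (16) are at most $O_\Lambda(\widetilde{\mathbb E}\Psi)$, where
$$\Psi=\min\Big\{1,\frac WT\Big\}\min\Big\{1,\frac W{T|e|^2}\Big\}\min\Big\{1,\frac W{Tw|e|^3}\Big\}.$$
Set $\beta=\min\{3,q/2\}$, $\beta_1=\min\{1,\beta-1\}$ and $\beta_2=\beta-1-\beta_1$. Then $\beta_1,\beta_2\in[0,1]$, so
$$\Psi\le(W/T)^\beta\,|e|^{-2\beta_1-3\beta_2}\,w^{-\beta_2}.$$
Here $\beta\le q/2$, $\;2\beta_1+3\beta_2\le2\beta-1\le q-1$, and $\beta_2\le1$. Thus no exponent exceeds the corresponding tail exponent in Lemma 11.

Since $\Psi\le1$, we have $\Psi\le\Psi^{1-1/\log T}$. After taking this power, each of the three independent random factors has expectation $O(\log T)$. Hence $\widetilde{\mathbb E}\Psi\lesssim T^{-\beta}(\log T)^3$.

**The case $q=2$.** The tail bound on $W$ gives, for $t>0$,
$$\widetilde{\mathbb E}\big[\min\{W,T\}\mathbf 1\{W>t\}\big]\lesssim1+\log_+(T/t).$$
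Condition on $|e|$ and take $t=T_2|e|^2/2$. Since $\log_+(1/|e|)$ is integrable, $I_T\lesssim(\log\log T)/T$.

By Proposition 13 and (15), the second term of (16) is at most $\Lambda^{p-p_3}\,\widetilde{\mathbb E}\min\{1,W/T\}$, with $p$ independent of $p_3$. The expectation is $O((\log T)/T)$, so this term is $O(1/T)$ for large $p_3$.

All the bounds are uniform in $\pi$. Taking the supremum over $\pi$ in (16) completes the proof. ∎

### B.3 Proofs of Theorem 3 and Corollary 4: the value of planning

*Proof of Theorem 3.* By (2), $c^\star\lesssim\lambda_1^{-2}\le|\theta|W$. For large $p_3$, (15) gives $c^\star\le T$ on $\mathcal E\setminus\mathcal B$. On that event, Proposition 13 gives $bT\,C(g)=(1+o(1))\min\{c^\star,T\}$ uniformly.

On the complement, both $T\,C(g)$ and $\min\{c^\star,T\}$ contribute $O(TI_T+T^{-4})$ in expectation. For the first, use Lemma 12 and (17). For the second, use (15) and Lemma 11. Therefore
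$$bT\,R_T^{\rm LA}=(1+o(1))\,\mathbb E\min\{c^\star,T\}+O(TI_T+T^{-4}).$$

If $q\ge3$, then $0<\mathbb Ec^\star\lesssim\widetilde{\mathbb E}W<\infty$ and $TI_T\to0$.

If $q=2$, then $TI_T\lesssim\log\log T$, and Lemma 11 gives $\mathbb E\min\{c^\star,T\}\lesssim\log T$. For the matching lower bound, $\mu_0$ dominates a positive multiple of a sufficiently narrow centered isotropic Gaussian law. Under that law, $|a_1|^{-2}$ is a multiple of a $\chi^2_2$ variable and is independent of $|e|$. By (2), $c^\star\gtrsim|a_1|^2|e|^2$. Thus $\mu_0(c^\star>t)\gtrsim1/t$ for $t\ge1$, and $\mathbb E\min\{c^\star,T\}\gtrsim\log T$.

This proves the statement for $R_T^{\rm LA}$. In both cases, Theorem 2 shows that $R_T^{\rm LA}-R_T^\star$ is of smaller order. ∎

*Proof of Corollary 4.* We have $R_T^{\rm LA}-R_{T+1}^{\rm LA}=\mathbb E\Delta_T$. By (2), Assumption 1 holds for $\mu_0$-almost every $\theta$. Theorem 1 and (4) then give $T^2\Delta_T\to c^\star(\theta)/b$ almost surely. By Fatou's lemma,
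$$\liminf_{T\to\infty}T^2\big(R_T^{\rm LA}-R_{T+1}^{\rm LA}\big)\ge\mathbb Ec^\star/b>0.$$
If $d-K\ge4$, then $q\ge5$, and Theorem 2 gives $R_T^{\rm LA}-R_T^\star=o(T^{-2})$. Hence $R_{T+1}^{\rm LA}<R_T^\star$ for all large $T$. ∎
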